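# Sharp feature screening via the Bergsma–Dassios sign correlation under arbitrary margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hao, Xu, He and Liu (2021) showed that screening by the Bergsma–Dassios sign correlation $\tau_b^*$ retains signals of order $n^{-\kappa}$, $\kappa<1/2$, with error exponent $n^{1-2\kappa}$. We sharpen this through a concentration inequality for the square root of the sample $\tau_b^*$, valid for every bivariate law with nonconstant margins. The margins enter through a spectral constant $\Lambda$ and through the product $q$ of the masses outside their largest atoms. There are three consequences. First, when $q$ is at least of order $n^{-\kappa}$, every $\kappa<1$ is admissible and the error exponent is $n^{1-\kappa}$. Second, let $s$ of $p$ predictors be active, let the others be marginally independent of the response, and allow $m$ false positives, where $(p-s)/(m+1)\to\infty$ and $\log p=o(nq)$. If the predictors have a common margin, the exact minimax signal threshold is
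$$\frac{2\Lambda}{n}\Big(\sqrt{\log\tfrac{p-s}{m+1}}+\sqrt{\log s}\Big)^2,$$
and ranking by $\tau_b^*$ attains it. Third, if their margins differ, an eigenvalue normalization attains this threshold with each predictor's own $\Lambda$.

**Keywords and phrases:** Bergsma–Dassios sign correlation, Feature screening, Sure screening property, Ranking consistency property, Minimax threshold, Ties.

## 1. INTRODUCTION

When predictors greatly outnumber observations, it is common to discard most of them by a marginal criterion before fitting a model. Fan and Lv (2008) introduced this strategy as sure independence screening (SIS), using the Pearson correlation. Li, Peng, Zhang and Zhu (2012) used Kendall's $\tau$ to gain robustness. Criteria that detect general dependence include the distance correlation (Li, Zhong and Zhu, 2012), a modified Blum–Kiefer–Rosenblatt correlation (Zhou and Zhu, 2018), the projection correlation (Liu, Ke, Liu and Li, 2022) and a copula divergence (Cheng, Li and Ke, 2026). He et al. (2021) proposed the $\tau_b^*$-SIS, built on the sign correlation of Bergsma and Dassios (2014).

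The main theorem of He et al. (2021) assumes that the $s$ active predictors have $\tau_b^*\ge 2cn^{-\kappa}$ with $\kappa<1/2$. It bounds the probability of losing one of them by $O(s\exp\{-c_1n^{1-2\kappa}\})$. The guarantees of Li, Zhong and Zhu (2012), Liu et al. (2022) and Cheng et al. (2026) also require $\kappa<1/2$. However, $\tau_b^*$ is quadratic near independence, so its sampling error should shrink with the signal. The proof of He et al. also tacitly needs the denominators of $\tau_b^*$ to stay away from zero, which excludes rare binary and strongly zero-inflated variables.

The closest sharper results concern testing. For continuous margins, Drton, Han and Shi (2020) obtained precise null tail asymptotics for the sign covariance in the range $\log p=o(n^{1/8-\delta})$. They also proved power at signal $C\log p/n$, with $C$ unspecified. For this they assumed that the variance of the first Hoeffding projection is at most a multiple of the signal, and they verified the assumption for Gaussian laws. Nandy, Weihs and Drton (2016) found the null limits for continuous and discrete margins. Grünewald and Huang (2026) and Bergsma and Dassios (2026) proved population lower bounds for arbitrary laws.

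This paper makes three contributions. First, we show that the variance assumption of Drton et al. holds for every law. This yields the exponent $n^{1-\kappa}$ for all $\kappa<1$, unless the margins are nearly constant. Second, we find the optimal leading constant of the deviations, uniformly over dependent and independent laws, with ties and rare values allowed. Third, we identify the exact minimax threshold for sure screening under a dimension condition that reduces to $\log p=o(n)$ for continuous margins.

Concentration on the square-root scale is familiar for Hilbert norms of the empirical measure (Gretton et al., 2012). The sign covariance is quartic in the law, and we argue differently. We use only its nonnegativity to control its gradient by its Hessian, in the spirit of Glaeser's (1963) inequality. The shape of the threshold, and the plan of the lower bound, come from support recovery in the Gaussian sequence model (Butucea et al., 2018; Gao and Stoev, 2020).

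Section 2 states the results and Section 3 gives analytic examples. The proofs are in the Appendix.

## 2. METHOD

### 2.1 Preliminary: the sign correlation and its marginal constants

Let $(X,Y)$ have law $P$ and nonconstant margins $F,G$, and let $(X_i,Y_i)$ be independent copies. Write $12|34$ when $x_1,x_2$ are both strictly below, or both strictly above, each of $x_3,x_4$. Put
$$a(x_1,x_2,x_3,x_4)=1(13|24)-1(12|34).$$
This kernel changes sign under $x_1\leftrightarrow x_4$ and under $x_2\leftrightarrow x_3$. It is invariant under reflection and under the simultaneous exchange $x_1\leftrightarrow x_2$, $x_3\leftrightarrow x_4$. The sign covariance and sign correlation are
$$\tau=\tau^*(X,Y)=\mathbb E\,a(X_1,\dots,X_4)a(Y_1,\dots,Y_4),\qquad \omega=\tau_b^*(X,Y)=\frac{\tau}{\sqrt{\tau_F\tau_G}},$$
where $\tau_F=\tau^*(X,X)$ and $\tau_G=\tau^*(Y,Y)$. A hat denotes evaluation at the empirical law $P_n$ of $n$ observations, so $\hat\omega$ is the estimator of He et al. (2021). Ratios with zero denominator are set to zero.

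Grünewald and Huang (2026) proved that every bivariate law satisfies
$$\tau\ge2\iint\operatorname{cov}^2\{1(X\le x),1(Y\le y)\}\,dF(x)\,dG(y).\tag{2.1}$$
Bergsma and Dassios (2026) improved the constant to $8/3$. By reflection, (2.1) also holds with either or both inequalities inside the covariance made strict. In particular, $\tau\ge0$ and $\hat\tau\ge0$.

Let $g_F(x,x')=-\mathbb E\,a(x,x',X_3,X_4)$, and let $\lambda_F$ be the norm of the integral operator with kernel $g_F$ on $L^2(F)$. Define
$$q_F=1-\max_xF(\{x\}),\qquad \ell_F=\frac{2\lambda_F}{\sqrt{\tau_F}},\qquad q=q_Fq_G,\qquad \Lambda=\ell_F\ell_G .$$
We also use the *calibrated utility* $\rho=\omega/\Lambda=\tau/(4\lambda_F\lambda_G)$.

**Proposition 1.** *The operator $g_F$ is positive semidefinite, and*
$$q_F/4\le\lambda_F\le\sqrt{\tau_F}/2\le q_F.$$
*Hence $1/4\le\ell_F\le1$. Moreover, $\ell_F=1$ for two-point laws and $\ell_F^2=54/\pi^4$ for continuous laws.*

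Throughout, $c$ and $C$ are positive absolute constants whose values may change.

**Theorem 1 (Concentration Property).** *Let $P$ be any bivariate law with nonconstant margins.*

*(a) If $1\le t\le cn\min(q_F,q_G)$, then with probability at least $1-Ce^{-t}$,*
$$|\sqrt{\hat\omega}-\sqrt\omega|\le C\sqrt{\frac tn}\Big(1+\sqrt{\frac\omega q}+\frac t{nq}\Big)^{1/2}.$$

*(b) For every $\varepsilon\in(0,1)$ there is a $\delta>0$, depending only on $\varepsilon$, such that whenever $1/\delta\le t\le\delta nq$,*
$$P\Big\{|\sqrt{\hat\omega}-\sqrt\omega|>(1+\varepsilon)\sqrt{2\Lambda t/n}+\varepsilon\sqrt\omega\Big\}\le e^{-t}.$$
*The same holds with $(\hat\rho,\rho,1)$ in place of $(\hat\omega,\omega,\Lambda)$.*

### 2.2 The $\tau_b^*$-based feature screening

Consider a response $Y\sim G$ and predictors $X_k\sim F_k$, $1\le k\le p$, all nonconstant. Their joint law may change with $n$, and the predictors may be arbitrarily dependent. Let $D$ index the predictors on which the conditional distribution of $Y$ depends. Let $I$ be its complement and $s=|D|\ge1$. A subscript $k$ refers to the pair $(X_k,Y)$. Put
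$$q_*=\min_kq_k,\qquad \Lambda_*=\max_k\Lambda_k,\qquad \hat D_\gamma=\{k:\hat\omega_k\ge\gamma\}.$$
The first condition concerns the signal.

(C1) $\min_{k\in D}\omega_k\ge2\gamma$, where $0<\gamma\le1$.

**Theorem 2 (Sure Screening Property).** *For every $k$ and $0<x\le1$,*
$$P(|\hat\omega_k-\omega_k|\ge x)\le C\exp\{-cnq_kx^2/(\omega_k+x)\}.\tag{2.2}$$
*Under (C1),*
$$P(D\subseteq\hat D_\gamma)\ge1-Cs\exp\{-cn\min(\gamma,\sqrt{\gamma q_*})\},\tag{2.3}$$
$$P\big(\hat D_\gamma\subseteq\{k:\omega_k>\gamma/2\}\big)\ge1-Cp\exp\{-cn\min(\gamma,q_*)\}.\tag{2.4}$$

When $q_*$ is bounded below, (2.2) and a union bound recover the first assertion of Theorem 1 of He et al. (2021). When $\gamma\asymp n^{-\kappa}$ and $q_*\gtrsim n^{-\kappa}$, the exponents in (2.3) and (2.4) are of order $n^{1-\kappa}$. Thus any $\kappa<1$ and $\log p=o(n^{1-\kappa})$ are allowed. On the event in (2.4), the selected model has at most $2\gamma^{-1}\sum_k\omega_k$ elements.

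In practice one keeps the $d$ predictors with the largest utilities. Write $d=s+m<p$, where $m\ge0$ is the number of false positives allowed, and set
$$L_0=\log\frac{p-s}{m+1},\qquad L_1=\log s,\qquad \Delta_n=\sqrt{2L_0/n}+\sqrt{2L_1/n}.$$

(C2) $L_0\to\infty$ and $L_0+L_1=o(nq_*)$.

**Theorem 3 (Ranking Consistency Property).** *Assume (C2) and fix $\varepsilon\in(0,1)$.*

*(a) If*
$$(1-\varepsilon)\min_{k\in D}\sqrt{\omega_k}\ge\max_{k\in I}\sqrt{\omega_k}+\sqrt{\Lambda_*}\,\Delta_n,$$
*then with probability tending to one the $d$ largest $\hat\omega_k$ include all active predictors.*

*(b) If $(1-\varepsilon)\min_{k\in D}\sqrt{\rho_k}\ge\max_{k\in I}\sqrt{\rho_k}+\Delta_n$, the same holds for the $d$ largest $\hat\rho_k$.*

Taking $m=0$ gives exact recovery of $D$. The next result shows that no procedure has a better constant, even one that knows the margins and $s$.

**Theorem 4 (Minimax Lower Bound).** *Let $F,G$ be nonconstant laws, possibly depending on $n$. Assume (C2) with $q_*=q_Fq_G$, and fix $\varepsilon\in(0,1)$. For large $n$ there are joint laws $P_D$, indexed by the $s$-subsets $D$ of $\{1,\dots,p\}$, with the following properties.*

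*Under $P_D$, $Y\sim G$, every $X_k\sim F$, and the active set is $D$. Also, $\omega_k=0$ for $k\notin D$, and*
$$\sqrt{\omega_k}=(1-\varepsilon+o(1))\sqrt\Lambda\,\Delta_n\qquad(k\in D).$$
*Every possibly randomized rule $\hat D$ with $|\hat D|\le d$ satisfies $\min_DP_D(D\subseteq\hat D)\to0$.*

So, with a common predictor margin and marginally independent inactive predictors, $\Lambda\Delta_n^2$ is the exact minimax threshold. It follows that the constant $2\Lambda$ in Theorem 1(b) cannot be lowered. These are first-order statements, and our proof does not give an explicit $\delta(\varepsilon)$.

## 3. EXAMPLES

**Example 1 (Continuous margins).** Here $q_*=1$ and $\Lambda=54/\pi^4$. For fixed $s$ and $m$, and any $p\to\infty$ with $\log p=o(n)$, the threshold is asymptotically
$$\frac{108}{\pi^4}\,\frac{\log p}{n}\approx1.109\,\frac{\log p}n.$$
The uniform error bound of He et al. (2021) separates active from inactive predictors only at order $\sqrt{\log p/n}$.

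**Example 2 (Mixed predictors).** Let $Y$ be continuous. Let some predictors be continuous and the others Bernoulli with success probabilities in $[v,1/2]$. Condition (C2) holds if $L_0\to\infty$ and $\log p=o(nv)$. The constant $\Lambda_k$ is about $0.554$ for a continuous predictor and about $0.745$ for a binary one. If the inactive utilities vanish, Theorem 3(b) lets each active predictor be judged against its own constant, whereas Theorem 3(a) uses the larger one.

**Example 3 (The role of $q$).** If $X_1=Y$ is Bernoulli$(1/n)$, then $\omega_1=1$, but the sample is constant with probability tending to $e^{-1}$. Some condition on the margins is therefore necessary.

The range in Theorem 1(b) also cannot be replaced by $t\le c_0nq$ with a constant $c_0>0$ that is independent of $\varepsilon$. To see this, let $X,Y$ be independent Bernoulli$(v)$ with $v=n^{-1/4}$, and let $t=c_0nv^2$. Then $q=v^2$, $\Lambda=1$ and $\omega=0$, and by (A.1) below $\hat\omega$ is the squared sample correlation.

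Since $J(x)=(1+x)\log(1+x)-x<x^2/2$ for $x>0$, we can choose $x>x'>\sqrt{2c_0}$ with $J(x)<c_0$. By Stirling's formula, $\sum_i X_iY_i\ge(1+x)nv^2$ has probability at least $\exp\{-(J(x)+o(1))nv^2\}$, which is much larger than $e^{-t}$. A fixed relative deviation of either sample mean has probability $\exp\{-\Omega(nv)\}=o(e^{-t})$. Hence $P(\sqrt{\hat\omega}\ge x'v)/e^{-t}\to\infty$, while $\sqrt{2\Lambda t/n}=\sqrt{2c_0}\,v$. The inequality thus fails for small $\varepsilon$.

## APPENDIX A. SOME LEMMAS

Let $x_0,y_0$ be points of maximal mass for $F,G$. Put $A=\{(x,y):x\ne x_0\}$ and $B=\{(x,y):y\ne y_0\}$, so that $P(A)=q_F$ and $P(B)=q_G$. Equal values cannot lie on opposite sides of a strict split. Therefore
$$a(x_1,\dots,x_4)\ne0\ \text{ implies that at least two of the }x_i\text{ differ from }x_0.\tag{A.0}$$

**Proof of Proposition 1.** Each of the events $12|34$ and $13|24$ requires one of its two pairs to avoid $x_0$. Hence $\tau_F=\mathbb Ea^2\le4q_F^2$. For $y_i\in\{0,1\}$,
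$$a(y_1,\dots,y_4)=-(y_1-y_4)(y_2-y_3).\tag{A.1}$$
The symmetries of $a$ show that $g_F$ annihilates constants and that
$$-\mathbb E\,a(X_1,\dots,X_4)\{\varphi(X_1)-\varphi(X_4)\}\{\varphi(X_2)-\varphi(X_3)\}=4\langle\varphi,g_F\varphi\rangle.$$
For $0\le\varphi\le1$, the left side is $\tau^*(X,Y)\ge0$, where $Y$ is binary with $\mathbb E(Y|X)=\varphi(X)$. Affine rescaling and density give positive semidefiniteness. For centered $\varphi$ of unit norm, the Cauchy–Schwarz inequality bounds the left side by $2\sqrt{\tau_F}$.

One of the two open half-lines at a median has mass $v\in[q_F/2,1/2]$. Take its indicator as $\varphi$ and put $Y=\varphi(X)$. Then $a(X_1,\dots,X_4)=a(Y_1,\dots,Y_4)$ whenever the latter is nonzero, so the left side equals $4v^2(1-v)^2$. Thus $\lambda_F\ge v(1-v)\ge q_F/4$.

For two-point laws, (A.1) gives $\lambda_F=v(1-v)=\sqrt{\tau_F}/2$. For the uniform law, $\tau_F=2/3$ and, off the diagonal,
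$$g_F(x,x')=3\{(x^2+x'^2)/2-\max(x,x')+1/3\}.$$
This is three times the Cramér–von Mises kernel, so its eigenvalues are $3/(\pi^2j^2)$, $j\ge1$. The continuous case follows by the probability integral transform. ∎

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and put $\mu=P_n-P$. Write $\mu^j(f)=\int f\,d\mu^{\otimes j}$, and let $\|\cdot\|$ denote the norm of $L^2(P)$ or the corresponding operator norm. The next lemma is a moment bound for product envelopes of the kind used by Borisov (1991).

**Lemma 1.** *Suppose $1\le w\le1/r$, $\int w\,dP\le4$ and $|f(z_1,\dots,z_j)|\le\prod_iw(z_i)$. For $1\le t\le nr$, with probability at least $1-e^{-t}$,*
$$|\mu^j(f)|\le C_j\{t/(nr)\}^{j/2}.$$

*Proof.* Take an even integer $k\in[t,t+2]$ and put $M=jk$. Expand $\mathbb E\{\mu^j(f)\}^k$ over the sample indices $(i_1,\dots,i_M)$. A term vanishes if some index occurs exactly once. A term with $b$ distinct indices is at most
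$$n^{-M}\,\mathbb E\prod_l\{w(Z_{i_l})+4\}\le n^{-M}20^Mr^{b-M},$$
and there are at most $(en/b)^bb^M$ such terms. Since $M/(nr)\le3j$,
$$\mathbb E\{\mu^j(f)\}^k\le20^M\sum_{1\le b\le M/2}e^b\Big(\frac b{nr}\Big)^{M-b}\le C_j^k\Big(\frac t{nr}\Big)^{M/2}.$$
Markov's inequality completes the proof. ∎

The following is Theorem 3.3 and Corollary 3.4 of Giné, Latała and Zinn (2000), combined with decoupling (de la Peña and Montgomery-Smith, 1995).

**Lemma 2.** *Let $R$ be a bounded symmetric kernel with $\int R(z,\cdot)\,dP=0$. With probability at least $1-Ce^{-t}$,*
$$\Big|\sum_{i\ne j}R(Z_i,Z_j)\Big|\le C\Big(n\|R\|_{\rm HS}\sqrt t+n\|R\|t+\sqrt n\sup_z\|R(z,\cdot)\|t^{3/2}+\|R\|_\infty t^2\Big).$$

Let $\mathcal A_F$ consist of the indicators of all open and closed half-lines, together with $q_F^{-1}1(x<x_0)$ and $q_F^{-1}1(x>x_0)$. Define $\mathcal A_G$ likewise, and put
$$\eta=\sup\{|\operatorname{cov}(\alpha(X),\beta(Y))|:\alpha\in\mathcal A_F,\ \beta\in\mathcal A_G\}.$$

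**Lemma 3.** *We have $P(A\cap B)\le2q+C\sqrt\tau$. If $\tau\le q^2$, then $\eta\le C(\tau/q^2)^{2/9}$.*

*Proof.* For an event $E$ and a half-line $J$, write $\Gamma(J)=\operatorname{cov}\{1_E,1_J(Y)\}$. We claim that
$$|\Gamma(J)|^3\le8P(E)\int\{\Gamma((-\infty,y))^2+\Gamma((-\infty,y])^2\}\,dG(y).\tag{A.2}$$
By complementation and reflection, assume that $\Gamma(J)>0$ and that $J$ is a lower half-line. Put $v=\Gamma(J)/\{2P(E)\}\le1-G(J)$. By the quantile transform, the points $y\notin J$ with $G((-\infty,y))\le G(J)+v$ have mass at least $v$. At each of them $\Gamma((-\infty,y))\ge\Gamma(J)-P(E)v=\Gamma(J)/2$. This proves (A.2).

For half-lines $J',J$, put $\chi=|\operatorname{cov}\{1_{J'}(X),1_J(Y)\}|$. Applying (A.2) in each coordinate, followed by Jensen's inequality and (2.1), gives $\chi^3\le C\tau^{2/3}$.

Suppose that $q_F\le1/2$ and $J'$ is an open half-line with endpoint $x_0$. Since $F(\{x_0\})\ge1/2$, (2.1) bounds the integral in (A.2) for $E=\{X\in J'\}$ by $C\tau$. Thus $(\chi/q_F)^3\le C\tau/q_F^2$. If also $q_G\le1/2$ and $J$ is an open half-line with endpoint $y_0$, then (2.1) directly gives $\chi\le C\sqrt\tau$.

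When $q_F>1/2$, the factor $q_F^{-1}$ costs at most two, and similarly for $G$. These cases and their mirror images prove the bound on $\eta$.

Finally, $P(A\cap B)\le2q$ if $q_F$ or $q_G$ exceeds $1/2$. Otherwise $P(A\cap B)=q+\operatorname{cov}(1_A,1_B)\le q+C\sqrt\tau$. ∎

## APPENDIX B. PROOF OF THEOREM 1

### Step 1. Rescaling

Let $h(z_1,\dots,z_4)$ be the symmetrization of $a(x_1,\dots,x_4)a(y_1,\dots,y_4)$. Let $H_j$ be its integral against $P$ in the last $4-j$ arguments. For $1\le t\le n\min(q_F,q_G)$, put
$$r=\max\{q,P(A\cap B),t/n\},\qquad u=\sqrt{t/(nr)}\le1,\qquad S=\tau/r^2,\qquad \hat S=\hat\tau/r^2.$$
Define $w$ to equal $1$, $1/q_F$, $1/q_G$ and $1/r$ on $(A\cup B)^c$, $A\setminus B$, $B\setminus A$ and $A\cap B$, respectively. Since $r\le\min(q_F,q_G)$, we have $1\le w\le1/r$. Also $\int w\,dP\le4$, and so $\|w\|^2\le4/r$.

By (A.0), $h\ne0$ requires two points in $A$ and two in $B$. If exactly $j\le2$ points lie in $A\cap B$, then $\prod_i w(z_i)\ge r^{-j}q^{j-2}\ge r^{-2}$. The last bound is immediate for $j>2$. Therefore
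$$|H_j(z_1,\dots,z_j)|\le Cr^2\prod_{i\le j}w(z_i),\qquad 1\le j\le4.\tag{B.1}$$

Put $b=2r^{-3/2}H_1$ and $K=6H_2/r$, and regard $K$ also as an operator on $L^2(P)$. By (B.1), the quantities $\|b\|$, $\sqrt r\|b\|_\infty$ and $\|K\|_{\rm HS}$ are at most $C$. Expanding $P_n^{\otimes4}=(P+\mu)^{\otimes4}$ and applying Lemma 1, we have with probability at least $1-Ce^{-t}$
$$\hat S=S+2\mu(b)/\sqrt r+\mu^2(K)/r+O(u^3),\qquad |\mu^2(K)|/r\le Cu^2.\tag{B.2}$$
For bounded $f$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|\mu(f)|/\sqrt r\le\sqrt2\,u\|f\|+u^2\sqrt r\|f\|_\infty.\tag{B.3}$$

### Step 2. Nonnegativity and part (a)

For $x\in L^2(P)$, define
$$\Psi(x)=S+2\langle b,x\rangle+\langle x,Kx\rangle.$$
If $\sqrt r\|x\|_\infty\le1$, then $Q=(1+\sqrt r\,x)P$ is a nonnegative measure. By (2.1) and homogeneity, $\int h\,dQ^{\otimes4}\ge0$. Since $\sqrt r\int w|x|\,dP\le2\|x\|$, (B.1) gives, whenever also $\|x\|\le1$,
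$$0\le r^{-2}\int h\,dQ^{\otimes4}=\Psi(x)+O(\|x\|^3).\tag{B.4}$$
Take $x=-\theta b$ with a small absolute constant $\theta$. Then $0\le S-2\theta\|b\|^2+C\theta^2\|b\|^2$, and hence
$$\|b\|^2\le CS.\tag{B.5}$$
Equivalently, $\|H_1\|^2\le Cr\tau$. This is the variance bound announced in Section 1.

Now (B.2), (B.3) and (B.5) give $|\hat S-S|\le C(u\sqrt S+u^2)$. As $\hat S\ge0$, with probability at least $1-Ce^{-t}$,
$$|\sqrt{\hat S}-\sqrt S|\le C_1u,\quad\text{that is,}\quad|\sqrt{\hat\tau}-\sqrt\tau|\le C_1\sqrt{rt/n},\tag{B.6}$$
where $C_1$ is absolute.

Apply (B.6) to $(X,X)$, for which $r=q_F$, and to $(Y,Y)$. Put $q_\wedge=\min(q_F,q_G)$ and suppose $t\le cnq_\wedge$. Proposition 1 then gives, with probability at least $1-Ce^{-t}$,
$$\sqrt{\hat\omega}=\{1+O(\sqrt{t/(nq_\wedge)})\}\,\sqrt{\hat\tau}\,(\tau_F\tau_G)^{-1/4}.\tag{B.7}$$
Here $\sqrt{\tau_F\tau_G}\asymp q$, and Lemma 3 gives $r/q\le C\{1+\sqrt{\omega/q}+t/(nq)\}$. Moreover $\tau\le\min(\tau_F,\tau_G)$, so
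$$\omega q\le Cq_\wedge^2.\tag{B.8}$$
Consequently $\sqrt{\omega/q_\wedge}\le C(\omega/q)^{1/4}$. Substituting these bounds into (B.6) and (B.7) proves part (a).

### Step 3. Comparison with independence

We show that along any sequence of laws with $\tau/q^2\to0$,
$$\|H_1\|_\infty=o(q),\qquad 6\|H_2\|\le(4+o(1))\lambda_F\lambda_G.\tag{B.9}$$
The law $P$ may be singular with respect to $\Pi=F\otimes G$, so we compare traces rather than densities.

By Lemma 3, $\eta\to0$ and eventually $P(A\cap B)\le3q$. Let $w_0$ be the weight $w$ formed with $q$ in place of $r$. Then $|h|\le q^2\prod_i w_0(z_i)$. Under both $P$ and $\Pi$, we have $\int w_0\le C$ and $\int w_0^2\le C/q$.

Consider a product of $e\in\{1,2\}$ factors $h$, each containing the variable $z$ once. Hold the other arguments $z_1',\dots,z_{3e}'$ fixed. We claim that
$$\Big|\int(\text{product})\,d(P-\Pi)(z)\Big|\le C\eta\,q^{e+1}\prod_{i=1}^{3e}w_0(z_i').\tag{B.10}$$

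The product is an average of functions $\alpha(x)\beta(y)$, where $\alpha$ and $\beta$ are products of $e$ one-variable sections of $a$. The integral of $\alpha\beta$ against $P-\Pi$ is $\operatorname{cov}(\alpha(X),\beta(Y))$. A section with no fixed argument in $A$ vanishes. A section with exactly one is $0$, $\pm1(x<x_0)$ or $\pm1(x>x_0)$, because the two copies of $x_0$ must form one side of the split.

Let $j$ be the number of the $z_i'$ in $A$, and suppose $\alpha\not\equiv0$. Then $j\ge e$. If $j=e$, then $\alpha/q_F$ is, up to sign, a member of $\mathcal A_F$. If $j>e$, then $\alpha$ is a step function bounded by one with at most six breakpoints. In both cases $q_F^{j-e-1}\alpha$ is a constant plus a linear combination of members of $\mathcal A_F$ whose absolute coefficients sum to at most $C$. The same argument applies to $\beta$, which proves (B.10).

The symmetries of $a$ give $H_1^\Pi\equiv0$ and $6H_2^\Pi=4g_F\otimes g_G$, as in Nandy et al. (2016). Replace $P$ by $\Pi$ in the three integrations defining $H_1$, one at a time. By (B.10), $|H_1|\le C\eta q^2w_0\le C\eta q$.

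Next, for even $L$ and with $z_{L+1}=z_1$,
$$\operatorname{tr}H_2^L=\int\prod_{i=1}^Lh(z_i,z_{i+1},z_i',z_i'')\,dP^{\otimes3L}.$$
Again replace $P$ by $\Pi$ one variable at a time. Apply (B.10) to the factors containing that variable, and the envelope of $h$ to the others. Each remaining $z_i$ contributes $\int w_0^2\le C/q$, and each remaining primed variable contributes $\int w_0\le C$. Every replacement therefore costs at most $C_L\eta q^L$. Hence
$$\|H_2\|^L\le\operatorname{tr}H_2^L\le\|H_2^\Pi\|^{L-2}\|H_2^\Pi\|_{\rm HS}^2+C_L\eta q^L,$$
where the norms of $H_2^\Pi$ are taken in $L^2(\Pi)$.

Now $\|H_2^\Pi\|_{\rm HS}\le Cq$ and $\|H_2^\Pi\|=\frac23\lambda_F\lambda_G\ge q/24$. Thus $\limsup\|H_2\|/\|H_2^\Pi\|\le C^{1/L}$. Letting $L\to\infty$ proves (B.9).

### Step 4. The leading constant

Consider any sequence of triples $(P,n,t)$ with $t\to\infty$ and $t/(nq)\to0$, so that $u\to0$. Fix $\varepsilon>0$. We prove that eventually, with probability at least $1-Ce^{-t}$,
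$$|\sqrt{\hat\tau}-\sqrt\tau|\le(1+\varepsilon)\sqrt{8\lambda_F\lambda_Gt/n}+\varepsilon\sqrt\tau.\tag{B.11}$$

If $\sqrt S\ge C_1u/\varepsilon$, this follows from (B.6). We may therefore assume $\sqrt S\le Mu$, where $M=C_1/\varepsilon$. Lemma 3 gives $r\le2q+C\sqrt S\,r$, so eventually $r\le3q$. Thus $\tau/q^2\to0$ and (B.9) applies. In particular, $\sqrt r\|b\|_\infty=o(1)$. By (B.5), $\|b\|\le C_\varepsilon u$.

Fix $\zeta\in(0,1/2)$; the constants $C_\varepsilon$ below do not depend on $\zeta$. Let $e_1,\dots,e_J$ be orthonormal eigenfunctions of $K$ for all eigenvalues $\nu_j$ with $|\nu_j|>\zeta$, and let $V$ be their span. Then $J\le C/\zeta^2$. Defining $e_j$ pointwise by the eigenvalue equation, we obtain $|e_j|\le C_\zeta\sqrt r\,w$. So $\sqrt r\|x\|_\infty\le C_\zeta\|x\|$ on $V$, and (B.4) gives
$$\Psi(x)\ge-o(u^2)\qquad\text{for }x\in V\text{ with }\|x\|=O(u).\tag{B.12}$$

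*The quadratic on $V$.* Suppose some $\nu_j<-\zeta$. The average of $\Psi$ at the two points $\pm M\sqrt{2/\zeta}\,u\,e_j$ is then at most $-M^2u^2$, contradicting (B.12). Thus eventually all $\nu_j>\zeta$.

Let $b'$ be the projection of $b$ on $V$. The minimizer of $\Psi$ on $V$ is $x_*=-K^{-1}b'$, which has norm $O(u)$. By (B.12), $\psi_0=\max\{0,-\Psi(x_*)\}=o(u^2)$. On $V$,
$$\Psi(x)+\psi_0=\max\{\Psi(x_*),0\}+\|K^{1/2}(x-x_*)\|^2.$$
It follows that $\sqrt{\Psi+\psi_0}$ is Lipschitz on $V$ with constant $\|K\|^{1/2}$.

*The remaining linear term.* Put $b''=b-b'$. Then $\sqrt r\|b''\|_\infty=o(1)$ and $|\langle b'',Kb''\rangle|\le\zeta\|b''\|^2$. Applying (B.4) with $x=-b''/\zeta$ gives $\|b''\|^2\le\zeta\{S+o(u^2)\}$. By (B.3),
$$|\mu(b'')|/\sqrt r\le\{C_\varepsilon\sqrt\zeta+o(1)\}u^2.$$

*The remaining quadratic term.* Let $R$ be the kernel $K-\sum_j\nu_je_j\otimes e_j$, centered in each argument. Centering does not change its integral against $\mu^{\otimes2}$. We have $\|R\|\le\zeta$ and $|R(z,z')|\le C_\zeta r\,w(z)w(z')$. Hence
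$$\|R\|_{\rm HS}\le C_\zeta,\qquad\sup_z\|R(z,\cdot)\|\le C_\zeta/\sqrt r,\qquad\|R\|_\infty\le C_\zeta/r.$$
By Lemma 2, the off-diagonal part of $\mu^2(R)/r$ is at most $\{C\zeta+C_\zeta(t^{-1/2}+u+u^2)\}u^2$ in absolute value. By Lemma 1, the diagonal part is at most $C_\zeta(nr)^{-1}\int w\,dP_n\le C_\zeta u^2/t$.

*Conclusion.* Set $\hat x=r^{-1/2}\sum_j\mu(e_j)e_j\in V$. Combining the last two bounds with (B.2), we have with probability at least $1-Ce^{-t}$
$$|\hat S-\Psi(\hat x)|\le\{C_\varepsilon\sqrt\zeta+o(1)\}u^2.$$
For $v\in V$, $\langle v,\hat x\rangle=\mu(v)/\sqrt r$. Take a $\zeta$-net of the unit sphere of $V$ with at most $(3/\zeta)^J$ points. Apply (B.3) at each point, with $t+J\log(3/\zeta)=(1+o(1))t$ in place of $t$. With probability at least $1-2e^{-t}$, this gives
$$\|\hat x\|\le(1-\zeta)^{-1}(\sqrt2+o(1))u.$$
Since $\Psi(0)=S$, the Lipschitz property yields
$$|\sqrt{\hat S}-\sqrt S|\le\big\{(1-\zeta)^{-1}\sqrt{2\|K\|}+C_\varepsilon\zeta^{1/4}+o(1)\big\}u.$$
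Multiply by $r$. By (B.9), $r\|K\|\le(4+o(1))\lambda_F\lambda_G$, and also $r\le3q\le48\lambda_F\lambda_G$. Choosing $\zeta$ small enough proves (B.11).

### Step 5. Part (b)

Along the sequences of Step 4, the factor in braces in (B.7) tends to one. Also $8\lambda_F\lambda_G/\sqrt{\tau_F\tau_G}=2\Lambda$. So (B.11), applied with a smaller $\varepsilon$, gives the assertion for $\hat\omega$ with failure probability $Ce^{-t}$. Replacing $t$ by $t+\log C=(1+o(1))t$ removes the prefactor. If no suitable $\delta(\varepsilon)$ existed, there would be such a sequence consisting of counterexamples. This proves the assertion for $\hat\omega$.

For $\hat\rho$, it suffices by the same reasoning to show that eventually $|\hat\lambda_F/\lambda_F-1|\le\varepsilon$ with probability at least $1-C_\varepsilon e^{-t}$, and likewise for $G$. For even $L$, put
$$T_L=\operatorname{tr}g_F^L=\int\prod_{i=1}^La(x_i,x_{i+1},x_i',x_i'')\,dF^{\otimes3L}.$$
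Let $w_F(x)$ equal $1$ at $x_0$ and $1/q_F$ elsewhere. By (A.0) and $q_Fw_F^2\le w_F$, the integrand is bounded by $q_F^L$ times the product of $w_F$ over all $3L$ variables. Expand the empirical version and apply Lemma 1 with $r=q_F$. This gives $\hat T_L=T_L+o(q_F^L)$ with probability at least $1-C_Le^{-t}$.

In particular, $T_2\le\tau_F\le4q_F^2$ and eventually $\hat T_2\le5q_F^2$. The inequalities $\lambda^L\le T_L\le\lambda^{L-2}T_2$ hold for both the population and the empirical operator. Since $\lambda_F\ge q_F/4$, the ratio $y=\hat\lambda_F/\lambda_F$ satisfies
$$y^L\le64+o(1),\qquad 1\le80\,y^{L-2}+o(1).$$
A sufficiently large fixed $L$ completes the proof. ∎

## APPENDIX C. PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2.** We apply Theorem 1(a) three times, with a small absolute constant $c'$. If the chosen $t$ is below one, the asserted bound is trivial.

For (2.2), take $t=c'nq_kx^2/(\omega_k+x)$. Then $\xi=|\sqrt{\hat\omega_k}-\sqrt{\omega_k}|\le C\sqrt{c'}\,x/\sqrt{\omega_k+x}$. Hence $|\hat\omega_k-\omega_k|\le2\xi\sqrt{\omega_k}+\xi^2<x$.

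For (2.3), take $t=c'n\min(\gamma,\sqrt{\gamma q_*})$. This is admissible for each $k\in D$ by (B.8). The deviation is at most $C\sqrt{c'\omega_k}\le(1-2^{-1/2})\sqrt{\omega_k}$, so $\hat\omega_k\ge\omega_k/2\ge\gamma$.

For (2.4), take $t=c'n\min(\gamma,q_*)$. If $\omega_k\le\gamma/2$, the deviation is at most $C\sqrt{c'\gamma}$, so $\hat\omega_k<\gamma$. Union bounds finish the proof. ∎

**Proof of Theorem 3.** Put $t_i=L_i+\sqrt{L_0}$ for $i=0,1$. By (C2), $t_i\to\infty$ and $t_i=o(nq_*)$. Also $\sqrt{2t_0/n}+\sqrt{2t_1/n}=(1+o(1))\Delta_n$.

Apply Theorem 1(b) with $\varepsilon/3$. Except with probability $se^{-t_1}\to0$, every active predictor satisfies
$$\sqrt{\hat\omega_k}\ge(1-\varepsilon/3)\min_{j\in D}\sqrt{\omega_j}-(1+\varepsilon/3)\sqrt{2\Lambda_*t_1/n}.$$
By Markov's inequality, except with probability $(p-s)e^{-t_0}/(m+1)\to0$, all but at most $m$ inactive predictors satisfy
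$$\sqrt{\hat\omega_k}\le(1+\varepsilon/3)\Big(\max_{j\in I}\sqrt{\omega_j}+\sqrt{2\Lambda_*t_0/n}\Big).$$
Because $(1-\varepsilon/3)/(1-\varepsilon)>1+\varepsilon/3$, the first bound eventually exceeds the second. This proves (a). Part (b) follows in the same way from the inequality for $\hat\rho$. ∎

## APPENDIX D. PROOF OF THEOREM 4

Let $\varphi,\psi$ be unit eigenfunctions of $g_F,g_G$ for the eigenvalues $\lambda_F,\lambda_G$. Both have mean zero. By (A.0), $|g_F(x,x_0)|\le2q_F$, and so $\int g_F(x,x')^2\,dF(x')\le5q_F$. The eigenvalue equation and Proposition 1 give $\|\varphi\|_\infty\le C/\sqrt{q_F}$. Likewise $\|\psi\|_\infty\le C/\sqrt{q_G}$.

Put $\theta=(1-\varepsilon)\Delta_n$ and $\sigma=\sqrt n\,\theta$. By (C2), $\sigma\to\infty$ and $\theta/\sqrt q\to0$. Hence $\|\theta\varphi\otimes\psi\|_\infty\to0$.

Under $P_D$, draw $Y\sim G$, and draw the predictors independently given $Y$. For $k\in D$, let $X_k$ have conditional density $1+\theta\varphi(x)\psi(Y)$ with respect to $F$. For $k\notin D$, let it have law $F$. All margins are as required. The conditional density of $Y$ with respect to $G$ is proportional to $\prod_{k\in D}\{1+\theta\varphi(X_k)\psi(y)\}$, so the active set is $D$. The expansion (B.4) at $\Pi$, with $r=q$ and $x=\theta\varphi\otimes\psi/\sqrt q$, gives
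$$\tau^*(X_k,Y)=4\lambda_F\lambda_G\theta^2\{1+O(\theta/\sqrt q)\}\qquad(k\in D).$$
Thus $\omega_k=(1+o(1))\Lambda\theta^2$ for $k\in D$.

Give $D$ the uniform prior and put $W_k=\sum_i\log\{1+\theta\varphi(X_{ik})\psi(Y_i)\}$. The posterior mass of $D$ is proportional to $\prod_{k\in D}e^{W_k}$. The posterior probability that a given set contains $D$ is therefore proportional to the $s$th elementary symmetric function of its values $e^{W_k}$. It is maximized by keeping the $d$ largest $W_k$, and it suffices to show that this rule fails.

Since $nq_G\to\infty$, Chebyshev's inequality gives $n^{-1}\sum_i\psi(Y_i)^2\to1$ in probability. Condition on responses for which this average is $1+o(1)$. Let $Q_y$ be the law of one predictor column with parameter $y\theta$ in place of $\theta$, and let $W$ be its statistic. Taylor expansion gives, uniformly for bounded $y,y'$,
$$\mathbb E_yW=(y-\tfrac12+o(1))\sigma^2,\qquad\operatorname{var}_yW=O(\sigma^2),\qquad \mathrm{KL}(Q_y\|Q_{y'})=\{\tfrac12(y-y')^2+o(1)\}\sigma^2.$$
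If $Q_y(E)\to1$, the data processing inequality then yields
$$\log Q_{y'}(E)\ge-\{\tfrac12(y-y')^2+o(1)\}\sigma^2.\tag{D.1}$$

Put $a_i=\sqrt{2L_i}/\sigma$, and define the constant $\beta>0$ by $a_0+a_1=1/(1-\varepsilon)=1+4\beta$. Let $v=a_0-2\beta$ and $w_*=(v-\frac12)\sigma^2$. By Chebyshev's inequality, $Q_y(W>w_*)\to1$ for bounded $y\ge v+\beta$, and $Q_y(W<w_*)\to1$ for bounded $y\le v-\beta$. The cases below may be treated along subsequences.

*Inactive predictors.* If $a_0\le\beta$, then $Q_0(W>w_*)\to1$. Otherwise (D.1), with $y=a_0-\beta$ and $y'=0$, gives
$$\log Q_0(W>w_*)\ge-L_0+(\beta^2/2-o(1))\sigma^2.$$
In both cases $(p-s)Q_0(W>w_*)/(m+1)\to\infty$. The columns are conditionally independent. So with probability tending to one, at least $m+1$ inactive predictors have $W_k>w_*$.

*Active predictors.* Note that $1-(v-\beta)=a_1-\beta$. If $a_1\le\beta$, then $Q_1(W<w_*)\to1$. Otherwise (D.1), with $y=v-\beta$ and $y'=1$, gives $sQ_1(W<w_*)\to\infty$. In both cases, with probability tending to one, some active predictor has $W_k<w_*$.

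On the intersection of these events, $m+1$ inactive predictors outrank an active one. The $s+m$ largest statistics then cannot include all of $D$. The prior probability of success therefore tends to zero for every rule, and so does its minimum over $D$. ∎
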